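# Nonadaptive Group Testing with Bounded Thresholds and Several Item Types: Rational Exponents and a Dichotomy

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Threshold group testing with inhibitors is one of many models in which items have several types and a test responds, perhaps ambiguously, to the number of items of each type, counted up to a constant threshold. We study worst-case nonadaptive designs for all such models. Suppose that there are $n$ items, with at most $d$ of each non-neutral type, and that a permutation-invariant set of pairs of configurations must be told apart. We give an explicit quantity $\Phi$ such that the optimal number of tests is within a factor $O(\log d)$ of $\Phi\log n$, provided that $n\ge d^C$ and $\Phi\ge Cd$ for a constant $C$. For tasks specified by constant thresholds, the exponent of $d$ in $\Phi$ is a computable rational number, and every rational number greater than 1 occurs. When all distinguishable pairs must be told apart, and $n$ is large in terms of $d$, we prove a dichotomy. Either the optimum is $\Theta(d^{r+1}\log n)$ for an integer $r$, or it is bounded on both sides by optimal sizes of strongly disjunct matrices. As an application, we determine the order of the number of tests for the threshold model with inhibitors, for large $n$ and positive lower thresholds.

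**Key words:** cover-free family, group testing, inhibitor, lower bound, nonadaptive algorithm, threshold group testing.

## 1. INTRODUCTION

Group testing (Dorfman, 1943) searches for at most $d$ positive items among $n$ by testing pools. A nonadaptive algorithm, or pooling design, fixes all pools in advance. We consider designs that must succeed on every input. In the classical model $O(d^2\log n)$ tests suffice, and $\Omega(d^2\log n/\log d)$ are necessary for large $n$ (D'yachkov and Rykov, 1982; Füredi, 1996).

Biological screening has suggested many other responses. In the threshold model of Damaschke (2006), a pool is positive with at least $u$ positives, negative with at most $l$, and unpredictable in between. The gap is $g=u-l-1$. Chen and Fu (2009) used $O(d^{u+1}\log n)$ tests. Cheraghchi (2013) reduced this to $O(d^{g+2}\log d\log n)$ and showed that the exponent is optimal. D'yachkov et al. (2013) obtained $O(d^2\log n)$ for $g=0$. They also extended the classical lower bound to a class of deterministic responses with one type of positive item.

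Inhibitors were introduced by Farach et al. (1997). In the version of De Bonis and Vaccaro (2003), $k$ inhibitors make a pool negative. Designs and lower bounds for particular inhibitor models appear in De Bonis (2008), Chang et al. (2010), and Mizunuma and Fujiwara (2026). He et al. (2012) combined inhibitors with thresholds. For this combination, with at most $h$ inhibitors, Chang et al. (2013) found the positives up to $g$ errors of each kind in $O((d+h)^{u+1}\log n)$ tests. They also found the inhibitors, using two stages and $O((h^{u+k+1}+d^{u+1})\log n)$ tests.

Further variants have several output levels (Emad and Milenkovic, 2014), cooperating types (Bui and Scarlett, 2023), or hybrid items and a gap in the inhibitor threshold (Bui et al., 2018). If a small probability of error is allowed, mutual information gives a common approach to many models (Atia and Saligrama, 2012). To our knowledge, there is no comparable worst-case theory with matching lower bounds.

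In this article, we show how to read the number of tests from the response rule, for every rule with finitely many types and constant thresholds. Section 2 defines a cost $\Phi$. Section 3 shows that the optimum is $\Phi\log n$ up to a factor $O(\log d)$, when $n\ge d^C$ and $\Phi\ge Cd$. Section 4 shows that the exponents greater than 1 that arise from tasks with constant thresholds are exactly the rational numbers. Section 5 develops a lower bound with no logarithmic loss, for $n$ large in terms of $d$. Section 6 uses it to prove the dichotomy for the task of separating all distinguishable pairs.

Section 7 returns to positives and inhibitors. In the model of Chang et al. (2013) with $l\ge1$ and $k\ge2$, the optimal size of a one-stage separating design is $\Theta((d^{g+2}+h^{u+2})\log n)$ for large $n$. A small change in the response produces the exponent $25/8$.

**Notation:** The set of items is $\mathcal N$, with $|\mathcal N|=n$, and $d\ge 2$. Logarithms are binary. Constants, including $c$, $C$ and those in asymptotic notation, depend only on the model and the fixed thresholds. We treat error-free tests. A constant number $e$ of errors is handled by repeating each pool $2e+1$ times, which changes no order of growth.

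## 2. PRELIMINARIES

**Definition 1.** A *model* has types $0,1,\dots,w$, where $0$ is neutral, an integer $K\ge1$, and a rule $R$. If a pool contains $n_i$ items of type $i$, its outcome is an arbitrary member of the nonempty set $R(n_1,\dots,n_w)$. This set depends only on the numbers $\min(n_i,K)$. A *configuration* assigns a type to every item, with at most $d$ items of each non-neutral type.

**Definition 2.** A pool *separates* two configurations if its sets of possible outcomes under them are disjoint. A pair is *separable* if some subset of $\mathcal N$ separates it. A *task* is a nonempty set of separable pairs that is closed under permutations of $\mathcal N$. We write $T$ for the least number of pools that together separate every pair in the task.

A pair is separated by a design exactly when no outcome vector is consistent with both members. Hence a consistent configuration never forms a pair of the task with the true one. Tasks can express exact or approximate identification, as well as upper and lower bounds on the number of items of each type.

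A pair $(\sigma,\tau)$ divides the items into *classes* according to the value of $(\sigma(y),\tau(y))$. We ignore the class $(0,0)$, which leaves $m=(w+1)^2-1$ classes. Let $s_i$ be the size of class $i$, and let $\bar s_i=\min(s_i,K)$.

Whether a pool separates the pair depends only on its vector $a\in\{0,\dots,K\}^m$ of class counts, truncated at $K$. If it does, we call $a$ *separating*. A *witness* for the pair is a separating vector $a\le\bar s$. Class $i$ is *saturated* in $a$ if $a_i=\bar s_i$.

**Definition 3.** The *scale* $s(a)$ of a witness is the size of its largest unsaturated class, or 1 if all classes are saturated. Its *cost* is
$$\operatorname{cost}(a)=s(a)\prod_{i:\,0<s_i<s(a)}\left(\frac{s(a)}{s_i}\right)^{a_i}.$$
The cost of a pair is the least cost of a witness. The cost $\Phi$ of a task is the greatest cost of a pair in it.

Informally, the largest unsaturated class limits the density of a useful pool to about $1/s(a)$. The product is the reciprocal of the probability that such a pool contains the required items of the smaller classes.

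A matrix is *$(d,r]$-disjunct*, or strongly disjunct, if for any $r$ items and any $d$ other items, some pool contains all of the former and none of the latter (Kautz and Singleton, 1964; Stinson and Wei, 2004). Let $t(n,d,r]$ be the least number of rows of such a matrix with $n$ columns. For fixed $r$, and $n$ large in terms of $d$, it is known (see Stinson and Wei, 2004) that
$$c\,d^{r+1}\frac{\log n}{\log d}\le t(n,d,r]\le C\,d^{r+1}\log n.\tag{1}$$

Our upper bounds use random pools of several densities, as in Cheraghchi (2013).

**Lemma 4.** For an integer $s\ge1$ and $Q\ge s$, there are $O(Q\log n)$ pools with the following property. Take at most $m$ disjoint nonempty sets $S_i$ of size at most $s$, and integers $0\le a_i\le\min(K,|S_i|)$, such that
$$s\prod_i(s/|S_i|)^{a_i}\le Q.$$
Then some pool contains exactly $a_i$ items of every $S_i$.

**Proof.** Put each item in each pool independently with probability $1/(2s)$. A pool succeeds with probability at least
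$$2^{-m}\prod_i\left(\frac{|S_i|}{2Ks}\right)^{a_i}\ge \frac{cs}{Q}.$$
There are $n^{O(s)}$ choices of the sets and integers. A union bound shows that $CQ\log n$ pools suffice. ∎

We call this family an *$(s,Q)$-layer*.

## 3. THE NUMBER OF TESTS FOR AN ARBITRARY TASK

**Lemma 5.** Every task satisfies $T=O(\Phi\log d\log n)$.

**Proof.** Let $a$ be a witness, and let $s$ be the least power of two that is at least $\max(K,s(a))$. Every class larger than $s$ has $a_i=K$, so we may replace it by a subset of size $s$. An $(s,C\operatorname{cost}(a))$-layer then separates the pair. Take an $(s,C\Phi)$-layer for each of the $O(\log d)$ values of $s$ that arise from cheapest witnesses. ∎

For the lower bound, we are given a design and must place the classes so that no pool separates the resulting pair. We place them in increasing order of size. Each class saturates the pools that would otherwise become separating. The items chosen for this purpose are not uniformly distributed, and a design could exploit their concentration. We prevent this by drawing part of every later class from the same distributions.

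**Lemma 6.** There are constants $c,C>0$ such that the following holds. Suppose that a pair has cost $\Phi\ge Cd$ and that $n\ge d^C$. Then every design with at most $c\Phi\log n/\log d$ pools fails to separate some permuted copy of the pair.

**Proof.** Discard the empty classes, let $m$ now count the others, and order them so that $s_1\le\dots\le s_m$. Put
$$z=\left\lfloor\frac{\log n}{4\log(3\Phi)}\right\rfloor.$$
Since $\Phi\le d^{1+mK}$, we have $z\ge1$ and $z=\Omega(\log n/\log d)$. It suffices to defeat a design with $N\le c_0\Phi z$ pools, where $c_0\le1$ is a small constant.

*Removing small intersections.* This step follows the use of own subsets in Füredi (1996). Start with $V=\mathcal N$. Whenever some family of at most $z$ pools has a nonempty intersection in $V$ of size less than $\sqrt n$, delete that intersection from $V$. There are at most $(3\Phi)^z\le n^{1/4}$ such families, and each is used at most once. At the end $|V|\ge n-n^{3/4}\ge\sqrt n$, and every nonempty intersection of at most $z$ pools in $V$ has at least $\sqrt n$ items.

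*The invariant.* We draw the classes $S_1,\dots,S_m$ from $V$, counting repeated draws with multiplicity for now. For a pool $P$, let $a_i(P)$ be its count in $S_i$, truncated at $K$. After stage $j$ we require that
$$(a_1(P),\dots,a_j(P),\bar s_{j+1},\dots,\bar s_m)\ \text{ is not separating, for every }P.\tag{2}$$
This holds for $j=0$, since otherwise the pair would have cost 1. For $j=m$ it is the desired conclusion.

Let $W_j$ be the set of witnesses in which class $j$ is unsaturated and all later classes are saturated. Call $P$ *live* at stage $j$ if $(a_1(P),\dots,a_{j-1}(P))$ is the beginning of a vector in $W_j$. To preserve (2), it is enough to saturate class $j$ in every live pool.

Each $a\in W_j$ has scale $s_j$, so
$$\prod_{i<j}(s_i/s_j)^{a_i}\le s_j/\Phi\le 1/C.\tag{3}$$
Take $C>(8mK)^{mK}$. Then some $i<j$ has $a_i\ge1$ and $s_i\le s_j/(8mK)$. In particular, $s_j\ge8K$ whenever $W_j\ne\emptyset$. Moreover, every live pool contains one of the at most $s_j/(8K)$ items in these small classes.

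It follows that any family of at most $zs_j/(8K)$ live pools can be split into at most $s_j/(4K)$ *groups*, each consisting of at most $z$ pools with a common item of $V$. Algorithm 1 is therefore well defined.

**Algorithm 1: HIDE-PAIR**

1. Let $\mu_0$ be uniform on $V$. Perform Lines 2–6 for $j=1,\dots,m$.
2. Draw $\lfloor s_j/2\rfloor$ items of $S_j$ independently from $\nu_j=(\mu_0+\dots+\mu_{j-1})/j$.
3. Let $F_j$ be the family of live pools that contain fewer than $K$ of these draws.
4. If $|F_j|\le zs_j/(8K)$, split $F_j$ into groups. For each group, draw $K$ items of $S_j$ uniformly from the intersection of its pools in $V$.
5. Draw the remaining items of $S_j$ from $\mu_0$.
6. Let $\mu_j$ be the average of the $s_j$ distributions used to draw $S_j$.

If the condition in Line 4 holds at every stage, then so does (2).

*Bounding $F_j$.* We use an elementary fact about a sequence of trials. The probability that there are at least $a$ successes, while the conditional success probabilities sum to at most $\lambda$, is at most $\lambda^a$. To see this, stop just before the sum would exceed $\lambda$. From any time on, the stopped sequence has a further success with conditional probability at most $\lambda$.

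Fix $P$, $a\in W_j$ and an integer $v\ge1$. If $\nu_j(P)<v/s_j$, then for each $i<j$ the conditional probabilities that the draws of $S_i$ land in $P$ sum to $s_i\mu_i(P)\le mvs_i/s_j$. Applying the fact to one class after another, and using (3), gives
$$\Pr\left[a_i(P)\ge a_i\text{ for all }i<j,\ \ \nu_j(P)<v/s_j\right]\le (mv)^{mK}\frac{s_j}{\Phi}.$$

The draws in Line 2 contain $K$ disjoint blocks of size at least $s_j/(4K)$. If $P\in F_j$, one of these blocks misses $P$. Given the earlier stages, this has probability at most $K\exp(-\nu_j(P)s_j/(4K))$. Summing over the ranges $(v-1)/s_j\le\nu_j(P)<v/s_j$, we obtain
$$\Pr[P\in F_j]\le |W_j|\frac{s_j}{\Phi}\sum_{v\ge1}(mv)^{mK}K\exp\left(-\frac{v-1}{4K}\right)\le C_1\frac{s_j}{\Phi}.$$

Thus $\mathbb E|F_j|\le C_1c_0zs_j$. For $c_0\le1/(32mKC_1)$, Markov's inequality shows that Line 4 fails at some stage with probability at most $1/4$. Every draw gives each item probability at most $n^{-1/2}$, so a repetition has probability at most $(md)^2n^{-1/2}\le1/4$. Hence some execution produces disjoint classes of the prescribed sizes that satisfy (2) for $j=m$. ∎

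**Theorem 7.** For every model there are constants $c,C>0$ such that every task with $\Phi\ge Cd$ and $n\ge d^C$ satisfies
$$c\,\Phi\,\frac{\log n}{\log d}\le T\le C\,\Phi\log n\log d.$$
The upper bound holds without the two hypotheses.

**Proof.** Combine Lemma 5 with Lemma 6, applied to a pair of greatest cost. ∎

In this range, no structured design improves on random pools by more than a factor $O(\log^2 d)$, whatever the rule.

## 4. RATIONAL EXPONENTS

Call a task *bounded* if membership of a pair depends only on $\bar s$, in the same way for all $n$ and $d$. Since $K$ may be enlarged, this allows conditions such as "there are at least $u$ positives" and "more than $g$ items are positive in the first configuration only."

**Lemma 8.** For a bounded task, $\Phi=\Theta(d^\rho)$ as $d\to\infty$ with $n\ge d$, where $\rho$ is a computable rational number.

**Proof.** Fix one of the finitely many admissible vectors $\bar s$. This fixes the set of witnesses. Write $s_i=d^{x_i}$ if $\bar s_i=K$, and put $x_i=0$ otherwise. Let $x(a)$ be the largest $x_i$ over the classes unsaturated in $a$, or 0 if there are none. Then $\operatorname{cost}(a)=\Theta(d^{f_a(x)})$, where
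$$f_a(x)=x(a)+\sum_i a_i\max\{x(a)-x_i,\,0\}.$$
The free coordinates lie in $[0,1]$. Every choice of them is realized up to constant factors by $s_i=\max(K,\lfloor d^{x_i}/m\rfloor)$. Therefore
$$\rho=\max_{\bar s}\ \max_x\ \min_a f_a(x).$$
The cube splits into finitely many rational polytopes on each of which $\min_a f_a$ is linear with integer coefficients. The maximum is rational and can be found by linear programming. ∎

**Lemma 9.** For all integers $p>q\ge1$, some model with a deterministic binary outcome has a bounded task with $\rho=p/q$.

**Proof.** Use the non-neutral types $1,\dots,q+1$. A pool is positive exactly when, for some $1\le j\le q$, it has at least $p-j$ items of type $j$ and none of type $j+1$. The task is to separate the all-neutral configuration from every configuration with at least $p-1$ items of type 1. The classes of such a pair correspond to the types.

Given the sizes, let $j\ge 1$ be the first index with $s_{j+1}\le d^{j/q}$. It exists because $s_{q+1}\le d$. For large $d$ we have $s_j\ge\max(p-j,d^{(j-1)/q})$. Saturate every class larger than $s_{j+1}$. From the remaining classes take no items, except that we take $p-j$ items of class $j$ if it is among them. This is a witness of cost at most $d^{j/q}d^{(p-j)/q}=d^{p/q}$.

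Conversely, let $s_1=p-1$ and $s_{j+1}=\lfloor d^{j/q}\rfloor$ for $1\le j\le q$. Every witness has $a_j\ge p-j$ and $a_{j+1}=0$ for some $j$. Its cost is at least $s_{j+1}(s_{j+1}/s_j)^{p-j}=\Omega(d^{p/q})$. ∎

**Theorem 10.** Every bounded task has a computable rational exponent $\rho$. If $\rho\le1$, then $T=O(d\log d\log n)$. If $\rho>1$, then $T=d^{\rho+o(1)}\log n$ as $d\to\infty$ with $n\ge d^C$. Every rational number greater than 1 is the exponent of some bounded task.

**Proof.** This follows from Theorem 7 and Lemmas 8 and 9. ∎

## 5. SETS THAT MEET THE SAME POOLS

The factor $\log d$ in Lemma 6 is lost when prescribed pools are saturated. Sometimes a pool is equally harmless if it misses the large classes altogether, and then the loss can be avoided. We prove this by constructing several disjoint sets that meet exactly the same relevant pools. In this section $s$ and $L\ge14s$ are fixed while $n\to\infty$. All $o(1)$ terms are uniform over the designs.

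Let $F$ be a family of at most $s\log n$ pools. Let $V$ be a set of items, each lying in at most $(\log n)/100$ pools of $F$. For a set $J$ of items, put $\varphi(J)=(|P\cap J|)_{P\in F}$, and abbreviate $\varphi(\{y\})$ to $\varphi(y)$. Let $\Sigma_j$ be the set of sums of at most $j$ vectors $\varphi(y)$ with $y\in V$, repetitions allowed. Counting nonnegative integer vectors with bounded coordinate sum gives
$$|\Sigma_j|\le 2^{|F|+j(\log n)/100}\le n^{s+j/100}.\tag{4}$$

A vector $v$ is *$\lambda$-robust* if, for every set $E$ of at most $L-\lambda$ items, $v=\varphi(J)$ for some $J$ disjoint from $E$ with $|J|\le\lambda$. This property is preserved when $\lambda$ increases.

For a set $B$ of vectors and $j\ge1$, let $B^{(j)}$ be the set of vectors that have $L$ expressions
$$b_1+\varphi(J_1)=\dots=b_L+\varphi(J_L),$$
where $b_i\in B$ and the $J_i$ are disjoint $j$-subsets of $V$. For every vector $x$,
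$$\text{if all of }B+x\text{ is }\lambda\text{-robust, then all of }B^{(j)}+x\text{ is }(\lambda+j)\text{-robust}.\tag{5}$$
Indeed, given $E$, choose $J_i$ disjoint from $E$ and represent $b_i+x$ outside $E\cup J_i$.

Call $y\in V$ *bad* for $B$ if $b+\varphi(y)\in B^{(1)}$ for fewer than half of the vectors $b\in B$. The next lemma gives an alternative between covering and growth, in the spirit of the covering argument of M.-C. Chang (2002). It uses the sunflower lemma of Erdős and Rado (1960): among more than $i!(L-1)^i$ distinct $i$-sets, there are $L$ whose pairwise intersections all coincide.

**Lemma 11.** Let $n$ be large and $\emptyset\ne B\subseteq\Sigma_{12s}$. If at least $n^{1/3}$ items are bad for $B$, then $|B^{(j)}|\ge n^{j/10}|B|$ for some $j\ge2$.

**Proof.** Let $\Gamma$ be the set of bad items. Consider pairs $(b,J)$ with $b\in B$, $J\subseteq\Gamma$ and $|J|\le16s$. The *value* of the pair is $b+\varphi(J)$, and its size is $|J|$. The pair is *dependent* if $J\ne\emptyset$ and its value lies in $B^{(|J|)}$. It is *free* if no pair $(b,J')$ with $J'\subseteq J$ is dependent. A *circuit* is a dependent pair that is minimal under inclusion of $J$.

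At most $\kappa=(16s)!L^{16s}$ free pairs have a given size and a given value $v$. Otherwise, since $J$ and $v$ determine $b$, the sets in $L$ of them form a sunflower with some kernel $Y$. The expressions $v-\varphi(Y)=b_i+\varphi(J_i\setminus Y)$ then make $(b_1,J_1\setminus Y)$ dependent, a contradiction. Deleting one item from a circuit leaves a free pair. Hence at most $\kappa|\Gamma|$ circuits have a given size and value.

Suppose that the conclusion fails. Choose $b\in B$ and a $16s$-subset $J$ of $\Gamma$ uniformly and independently. For $j\ge2$, the expected number of circuits $(b,J')$ of size $j$ with $J'\subseteq J$ is at most
$$\frac{|B^{(j)}|}{|B|}\,\kappa|\Gamma|\left(\frac{16s}{|\Gamma|}\right)^j\le\kappa(16s)^j\,n^{j/10-(j-1)/3}=o(1).$$
By (4), the expected number of free pairs $(b,J')$ of size $4s$ with $J'\subseteq J$ is at most
$$\kappa\,n^{1.16s}(16s)^{4s}n^{-4s/3}=o(1).$$

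On the other hand, every item of $J$ is bad. So the expected number of $y\in J$ for which $(b,\{y\})$ is not dependent exceeds $8s$. With probability at least $1/3$ there are at least $4s$ such items. Any $4s$ of them give a free pair or contain a circuit of size at least 2. This contradicts the two estimates. ∎

**Lemma 12.** Draw at most $2s$ items $y_1,y_2,\dots$ in turn, each uniformly from a set of at least $\sqrt n$ items. These sets, and the decision to stop, may depend on the earlier draws. With probability $1-o(1)$, either some draw lies outside $V$, or there is a vector $b$ such that $b$ and $b+\sum_i\varphi(y_i)$ are both $14s$-robust.

**Proof.** Let $x$ be the sum of $\varphi(y_i)$ over the $t$ draws made so far. We maintain an integer $f$ and a set $B\subseteq\Sigma_f$ such that
$$|B|\ge n^{f/10}2^{-t}$$
and all vectors of $B$ and $B+x$ are $(f+t)$-robust. Initially $f=t=0$ and $B=\{0\}$. For large $n$, the displayed inequality and (4) force $f\le12s$.

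Before each draw, as long as at least $n^{1/3}$ items are bad, use Lemma 11 to replace $B$ by $B^{(j)}$ and $f$ by $f+j$. The conditions persist by (5). The replacements terminate because $f$ is bounded.

The next draw $y$ is then bad with probability at most $n^{-1/6}$. If $y\in V$ is not bad, retain the vectors $b\in B$ with $b+\varphi(y)\in B^{(1)}$. At least half remain, and (5) shows that the conditions hold with $t+1$ in place of $t$. At the end, any $b\in B$ has the required property. ∎

A design has too many pools for Lemma 12 to apply directly, but a random sample meets most of the relevant ones. We cannot apply the lemma to a sample and the pools that it misses, because these are dependent. We therefore use two independent collections of samples, and complete each on the pools missed by the other. This resembles cross-fitting in statistics.

**Lemma 13.** For integers $r,M\ge1$ there is $c>0$ such that the following holds for $d\ge32M$ and $n\ge n_0(d)$. For every design with $N\le cd^{r+1}\log n$ pools, there are disjoint sets $X,A_1,\dots,A_M$, with $|X|=r$ and $1\le|A_i|\le d$, such that each pool containing $X$ meets all of the $A_i$ or none of them.

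**Proof.** Put $s=\lfloor d/(32M)\rfloor$, $L=r+50M^2s$ and $\Delta=(\log n)/(100M)$. Draw the $r$ items of $X$ uniformly and independently.

*Runs.* A *run* begins with $s$ uniform draws. At any time, a pool is *open* if it contains $X$ and no item drawn in the run. Let $H$ be the set of items in more than $\Delta$ open pools. The run continues with up to $s$ further draws, each uniform on the current $H$, for as long as $H\neq\emptyset$.

Call the run *good* if at most $s\Delta$ pools are open after the first $s$ draws. A pool of size $pn$ is open at that time with probability $p^r(1-p)^s\le(r/s)^r$. For small $c$, Markov's inequality shows that a run is good with probability at least $1-1/(4M)$. Each further draw closes more than $\Delta$ pools, so a good run reaches $H=\emptyset$.

*A cutoff.* The range $[\sqrt n,n]$ contains an unbounded number of disjoint intervals $[\theta,\theta\log n)$, whereas $|H|$ takes at most $s+1$ values after the first $s$ draws. We can therefore fix one such interval that these values enter with probability $o(1)$. From now on, stop the further draws as soon as $|H|<\theta$. Every draw is then uniform on at least $\sqrt n$ items. With probability $1-o(1)$, every draw is uniform on at least $\theta\log n$ items.

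*Two collections.* Given $X$, perform $2M$ independent runs, with samples $Y_{i,\varepsilon}$ for $1\le i\le M$ and $\varepsilon\in\{0,1\}$. All are good with probability at least $1/2$. Let $F_\varepsilon$ consist of the pools left open by at least one run of collection $\varepsilon$. Let $V_\varepsilon$ be the complement of the union of the final sets $H$ of these runs.

If the runs of collection $\varepsilon$ are good, then $|F_\varepsilon|\le s\log n$, each item of $V_\varepsilon$ lies in at most $(\log n)/100$ pools of $F_\varepsilon$, and $|\mathcal N\setminus V_\varepsilon|<M\theta$. Condition on $X$ and on this collection. A draw from at least $\theta\log n$ items misses $V_\varepsilon$ with probability at most $M/\log n$. Also, Lemma 12 applies to each run of the other collection, with $F_\varepsilon$ and $V_\varepsilon$.

Consequently, with probability at least $1/2-o(1)$, all draws are distinct, including those of $X$, and the following holds. Each sample $Y=Y_{i,\varepsilon}$ has a vector $b$ such that $b$ and $b+\varphi(Y)$ are $14s$-robust, where $\varphi$ is taken on $F_{1-\varepsilon}$. Fix such an outcome.

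*Assembling the sets.* For each sample $Y=Y_{i,\varepsilon}$, choose one representation of $b$ and $M-1$ representations of $b+\varphi(Y)$, each of size at most $14s$. By the choice of $L$, every representation can avoid $X$, all samples, and all representations chosen before it. Put $Y$ and the representation of $b$ into $A_i$. Put one of the other representations into each remaining set. Then $1\le|A_i|\le4s+28Ms\le d$ for every $i$.

Let $P\supseteq X$. If $P\notin F_\varepsilon$ for some $\varepsilon$, then $P$ meets $Y_{i,\varepsilon}\subseteq A_i$ for every $i$. Otherwise $P\in F_0\cap F_1$, and each run contributes equally to all the counts $|P\cap A_i|$. ∎

The closest earlier statements are the $\Omega(d\log(n/d))$ bounds for selective families (Clementi et al., 2003) and for detecting one positive (Bshouty and Haddad-Zaknoon, 2023). Lemma 13 gains a further factor $d$ for each item of $X$.

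## 6. A DICHOTOMY FOR THE COMPLETE TASK

The *complete task* consists of all separable pairs. A design for it must distinguish everything that unlimited testing could be guaranteed to distinguish. We assume that the model has a separating vector.

**Definition 14.** Let $\mathcal C$ be a nonempty set of classes, and let $x\in\{0,\dots,K\}^m$ vanish on $\mathcal C$. Let $z$ range over the vectors in $\{0,\dots,K\}^m$ that vanish outside $\mathcal C$. We call $(x,\mathcal C)$ an *obstruction* of *rank* $\sum_i x_i$ if

1. $x+z$ is separating for some $z$;
2. $x+K\mathbf 1_{\mathcal C}$ is not separating;
3. $x'+z$ is never separating when $0\le x'\le x$ and $x'\ne x$.

The obstruction is *plain* if $x$ is separating, and *selective* otherwise. Let $\alpha$ and $\beta$ be the largest ranks of plain and selective obstructions, respectively, with value 0 if there are none.

Both numbers are found by a finite search. For an example, take the gap-free threshold model, let $x$ count one item of class $(1,0)$, and let $\mathcal C=\{(1,1)\}$. This obstruction is plain for $u=1$ and selective for $u\ge2$.

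We always have $\max(\alpha,\beta)\ge1$. To see this, let $\mathcal C$ consist of the classes $(i,i)$, and let $x$ be minimal among the parts of separating vectors outside $\mathcal C$. Then $x\ne0$ and Conditions 1 and 3 hold. Condition 2 holds because such a pool has at least $K$ items of every non-neutral type in both configurations.

**Lemma 15.** For large $n$, the complete task satisfies
$$T\le t(n,2wd,\alpha]+O(d^{\beta+1}\log n),$$
where the first term is omitted if $\alpha=0$.

**Proof.** Use a $(2wd,\alpha]$-disjunct matrix, the pool $\mathcal N$, and an $(s,Cs^{\beta+1})$-layer for every power of two $s\le2\max(K,d)$. The layer sizes form a geometric series.

Consider a separable pair, and order all classes so that $s_1\le\dots\le s_m$. If $\bar s$ is separating, the pool $\mathcal N$ suffices. Otherwise let $a$ be the lexicographically least witness, and put
$$a^{(j)}=(a_1,\dots,a_j,\bar s_{j+1},\dots,\bar s_m).$$
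Choose $j$ such that $a^{(j)}$ is separating and $a^{(j-1)}$ is not. Let $x=(a_1,\dots,a_{j-1},0,\dots,0)$ and $r=\sum_i x_i$. The witness $a^{(j)}$ has scale $s_j$ and cost at most $s_j^{r+1}$.

If $s_j<K$, this cost is bounded, and a layer separates the pair as in Lemma 5. If $s_j\ge K$, then $(x,\{j,\dots,m\})$ is an obstruction, where Condition 3 follows from the choice of $a$. If it is selective, then $r\le\beta$ and a layer again suffices.

If it is plain, then $1\le r\le\alpha$. Choose $r$ items with class counts $x$. Some row of the disjunct matrix contains them and avoids all other items that are non-neutral in either configuration. That row separates the pair. ∎

For plain obstructions we pass to a disjunct submatrix. De Bonis and Vaccaro (2006) gave a related reduction in rank one.

**Lemma 16.** Let $d$ be large and $n\ge n_0(d)$. For the complete task, a selective obstruction of rank $r\ge1$ gives $T=\Omega(d^{r+1}\log n)$. A plain obstruction of rank $r$ gives
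$$T\ge t(\lfloor n^{1/(r+2)}\rfloor,\lfloor cd\rfloor,r].$$

**Proof.** Let $(x,\mathcal C)$ be the obstruction, $M=K|\mathcal C|$ and $d'=\lfloor d/(2M)\rfloor$. Any disjoint sets $X,A_1,\dots,A_M$ with $|X|=r$ and $|A_i|\le d'$ define a pair of configurations. We distribute $X$ among the classes according to $x$, and give $K$ of the sets $A_i$ to each class in $\mathcal C$. By Condition 3, a pool that does not contain $X$ fails to separate this pair. By Condition 2, so does a pool that contains $X$ and meets every $A_i$.

In the selective case, suppose that the design has at most $c(d')^{r+1}\log n$ pools, and take the sets from Lemma 13. The remaining pools have vector $x$, which is not separating. Yet the pair is separable by Condition 1, since each class in $\mathcal C$ has at least $K$ items. Thus the design fails.

In the plain case, every pair of the above form is separable. Fix a design for the complete task. A *cover* of an $r$-set $X$ is a set of at most $d'$ items outside $X$ that meets every pool containing $X$. By the first paragraph, the empty set is not a cover, and there are no $M$ disjoint covers. The union $f(X)$ of a maximal family of disjoint covers therefore has at most $d$ items and meets every cover.

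Choose a uniform set $V$ of $v=\lfloor n^{1/(r+2)}\rfloor$ items. The probability that $f(X)\cap V\neq\emptyset$ for some $X\subseteq V$ is at most $dv^{r+1}/n<1$. Hence there is a $V$ that contains no $r$-set together with one of its covers. The columns indexed by $V$ form a $(d',r]$-disjunct matrix. ∎

**Theorem 17.** Consider the complete task in any model with a separating vector. For all large $d$ and all $n\ge n_0(d)$, the following holds.

(a) If $\beta\ge\alpha$, then $T=\Theta(d^{\beta+1}\log n)$.

(b) If $\alpha>\beta$, then
$$t(\lfloor n^{1/(\alpha+2)}\rfloor,\lfloor cd\rfloor,\alpha]\le T\le 2\,t(n,2wd,\alpha].$$

In particular, the exponent of the complete task is the integer $1+\max(\alpha,\beta)\ge2$.

**Proof.** Apply Lemmas 15 and 16. By (1), the first term in Lemma 15 is $O(d^{\beta+1}\log n)$ in case (a), and it exceeds the second term in case (b). ∎

## 7. THRESHOLD GROUP TESTING ON INHIBITOR MODELS

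Write a configuration as $(D,I)$, where $D$ is the set of positives and $I$ is the set of inhibitors. Following Bui et al. (2018), we allow a gap in both thresholds. Fix $0\le l<u$ and $0\le k'<k$, and put $g'=k-k'-1$. A pool is positive if it has at least $u$ positives and at most $k'$ inhibitors. It is negative if it has at most $l$ positives or at least $k$ inhibitors. Otherwise its outcome is arbitrary. The model of Chang et al. (2013) is the case $g'=0$.

Assume that $u\le|D|\le d$ and $k\le|I|\le h$. The *classification task* consists of the pairs $(D,I),(D',I')$ for which, in one of the two orders, $|D\setminus D'|>g$ or $|I\setminus I'|>g'$. With a design for this task, any consistent configuration has at most $g$ false and $g$ missed positives, and at most $g'$ false and $g'$ missed inhibitors.

**Theorem 18.** Let $l\ge1$ and $k'\ge1$. For large $d$ and $h$, and $n\ge n_0(d,h)$, the classification task has
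$$T=\Theta\big((d^{g+2}+h^{u+g'+2})\log n\big).$$
The upper bound holds also when $l=0$ or $k'=0$.

**Proof.** Suppose first that the inhibitor sets differ by more than $g'$. Order the pair so that $|I|\ge|I'|$. Then $|I\setminus I'|>g'$. Let $X$ be the union of $u$ items of $D'$ and $g'+1$ items of $I\setminus I'$. Consider a pool that contains $X$, exactly $\min(k',|I\setminus X|)$ items of $I\setminus X$, and no item of $I'\setminus I$. It is negative under $(D,I)$ and positive under $(D',I')$. The set $I\setminus X$ is empty or has size $\Omega(|I|)$. Hence an $(s,Cs^{u+g'+2})$-layer with $s=\Theta(|I|)$ contains such a pool.

Suppose next that the positive sets differ by more than $g$, and order the pair so that $|D|\ge|D'|$. Fix $g+1$ items of $D\setminus D'$. A pool separates the pair if it contains these, exactly $l$ other items of $D$, and no item of $(D'\cup I)\setminus D$. Lemma 4 applies with $s=\Theta(|D|+h)$ and
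$$Q=O\big(s^{g+2}(s/|D|)^l\big).$$
If $|D|\ge h$, then $s=O(d)$ and $Q=O(s^{g+2})$. Otherwise $s=O(h)$ and $Q=O(s^{u+1})$. Summing over powers of two $s$ proves the upper bound.

For the lower bound, apply Lemma 13 with $M=u$, $r=g+1$ and size bound $\lfloor d/(2u)\rfloor$, and put $S=\bigcup_i A_i$. Compare $D=S\cup X$ with $D'=S$, using the same $k$ inhibitors. A separating pool must contain $X$ and exactly $l$ items of $S$. Since $0<l<u$, no such pool exists. Thus $T=\Omega(d^{g+2}\log n)$.

Now apply Lemma 13 with $M=k$, $r=u+g'+1$ and size bound $\lfloor h/(2k)\rfloor$, and again put $S=\bigcup_i A_i$. Split $X$ into a $u$-set $U$ and a $(g'+1)$-set $G$. Compare $(U,S)$ with $(U,S\cup G)$. A separating pool must contain $X$ and exactly $k'$ items of $S$. Since $0<k'<k$, no such pool exists. Thus $T=\Omega(h^{u+g'+2}\log n)$. ∎

For $g'=0$, the exponents $u+1$ and $u+k+1$ in the two-stage algorithm of Chang et al. (2013) become $g+2$ and $u+2$, and one stage suffices.

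Finally, fractional exponents do not require the many types used in Lemma 9. They appear with only positives and inhibitors, if the inhibitor threshold depends on the number of positives. Consider the following monotone rule.

| | At most 3 inhibitors | 4 to 6 inhibitors | At least 7 inhibitors |
|---|---|---|---|
| No positive | negative | negative | negative |
| One positive | positive | negative | negative |
| At least two positives | positive | arbitrary | negative |

**Theorem 19.** Under this rule, assume that $1\le|D|\le d$ and $7\le|I|\le d$. For large $d$ and $n\ge d^C$, the number of tests needed to separate all pairs with $|I\setminus I'|\ge4$ is within a factor $O(\log d)$ of $d^{25/8}\log n$.

**Proof.** If $D\neq D'$, say $D\setminus D'\neq\emptyset$, use one item of $D\setminus D'$ and none of $D'\cup I$. Lemma 4 applies with $Q=O(d^2)$.

Otherwise, assume that $|I|\ge|I'|$. A pool separates the pair if it has exactly one positive, one fixed item of $I\setminus I'$, three other items of $I$, and no further item of $I\cup I'$. This requires $Q=O(|I|^3)$ when $|D|\le|I|$, and $Q=O(d^2(d/|I|)^3)$ when $|D|>|I|$.

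In the latter case we may instead use four fixed items of $I\setminus I'$, three other items of $I$, no further item of $I\cup I'$, and one item from a fixed $|I|$-subset of $D$. This requires $Q=O(|I|^5)$. Since $\min(d^5/|I|^3,|I|^5)\le d^{25/8}$, the upper bound follows with $O(\log d)$ layers.

For the lower bound, take $D=D'$ of size $d$ and $|I'|=\lfloor d^{5/8}\rfloor$. Let $I$ consist of $I'$ and four more items. Every witness has at least one positive and $b\le3$ items of $I'$. With exactly one positive, it needs at least $4-b$ of the four items, so its cost is $\Omega(d^{1+3b/8+4-b})=\Omega(d^{25/8})$. With more positives, it needs all four and has scale at least $|I'|$, so its cost is $\Omega(|I'|^5)$. Apply Theorem 7. ∎

## 8. CONCLUSION

Theorem 7 replaces the separate analysis of threshold and inhibitor models by one formula, accurate to a logarithmic factor when $n\ge d^C$ and $\Phi\ge Cd$. For the complete task and large $n$, Theorem 17 shows that the only remaining logarithmic gap is the classical one for strongly disjunct matrices.

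Our designs are probabilistic, and we have not addressed efficient decoding. We do not know whether Lemma 13 holds when $n$ is polynomial in $d$, or what the exact logarithmic factors are for fractional exponents.

## REFERENCES

Atia, G.K., and Saligrama, V. 2012. Boolean compressed sensing and noisy group testing. *IEEE Trans. Inf. Theory* 58, 1880–1901.

Bshouty, N.H., and Haddad-Zaknoon, C.A. 2023. On detecting some defective items in group testing. *Proc. COCOON 2023*.

Bui, T.V., Kuribayashi, M., Cheraghchi, M., and Echizen, I. 2018. A framework for generalized group testing with inhibitors and its potential application in neuroscience. arXiv:1810.01086.

Bui, T.V., and Scarlett, J. 2023. Concomitant group testing. arXiv:2309.04221.

Chang, H., Chen, H.-B., and Fu, H.-L. 2010. Identification and classification problems on pooling designs for inhibitor models. *J. Comput. Biol.* 17, 927–941.

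Chang, H., Fu, H.-L., and Shih, C.-H. 2013. Threshold group testing on inhibitor model. *J. Comput. Biol.* 20, 464–470.

Chang, M.-C. 2002. A polynomial bound in Freiman's theorem. *Duke Math. J.* 113, 399–419.

Chen, H.-B., and Fu, H.-L. 2009. Nonadaptive algorithms for threshold group testing. *Discrete Appl. Math.* 157, 1581–1585.

Cheraghchi, M. 2013. Improved constructions for non-adaptive threshold group testing. *Algorithmica* 67, 384–417.

Clementi, A.E.F., Monti, A., and Silvestri, R. 2003. Distributed broadcast in radio networks of unknown topology. *Theor. Comput. Sci.* 302, 337–364.

Damaschke, P. 2006. Threshold group testing. *Lect. Notes Comput. Sci.* 4123, 707–718.

De Bonis, A. 2008. New combinatorial structures with applications to efficient group testing with inhibitors. *J. Comb. Optim.* 15, 77–94.

De Bonis, A., and Vaccaro, U. 2003. Constructions of generalized superimposed codes with applications to group testing and conflict resolution in multiple access channels. *Theor. Comput. Sci.* 306, 223–243.

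De Bonis, A., and Vaccaro, U. 2006. Optimal algorithms for two group testing problems, and new bounds on generalized superimposed codes. *IEEE Trans. Inf. Theory* 52, 4673–4680.

Dorfman, R. 1943. The detection of defective members of large populations. *Ann. Math. Stat.* 14, 436–440.

D'yachkov, A.G., and Rykov, V.V. 1982. Bounds on the length of disjunctive codes. *Probl. Peredachi Inf.* 18(3), 7–13.

D'yachkov, A., Rykov, V., Deppe, C., and Lebedev, V. 2013. Superimposed codes and threshold group testing. *Lect. Notes Comput. Sci.* 7777, 509–533.

Emad, A., and Milenkovic, O. 2014. Semiquantitative group testing. *IEEE Trans. Inf. Theory* 60, 4614–4636.

Erdős, P., and Rado, R. 1960. Intersection theorems for systems of sets. *J. London Math. Soc.* 35, 85–90.

Farach, M., Kannan, S., Knill, E., and Muthukrishnan, S. 1997. Group testing problems with sequences in experimental molecular biology. *Proc. Compression and Complexity of Sequences*, 357–367.

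Füredi, Z. 1996. On $r$-cover-free families. *J. Combin. Theory Ser. A* 73, 172–173.

He, Y., Tian, H., Zhang, X., et al. 2012. Nonadaptive algorithms for threshold group testing with inhibitors and error-tolerance. *J. Comput. Biol.* 19, 903–910.

Kautz, W.H., and Singleton, R.C. 1964. Nonrandom binary superimposed codes. *IEEE Trans. Inf. Theory* 10, 363–377.

Mizunuma, Y., and Fujiwara, Y. 2026. Asymptotic rate bounds and constructions for the inclusive variant of disjunct matrices. arXiv:2601.09362.

Stinson, D.R., and Wei, R. 2004. Generalized cover-free families. *Discrete Math.* 279, 463–477.
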